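\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}

\begin{document}

\title{How Deep Can One Look into the Spectrum of the Graph Laplacian?\\ Anderson Localization at Depth $\sqrt n$ on Closed Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that search for small clusters deep in the spectrum of the graph Laplacian presume that the eigenvectors of a featureless background are spread out. We determine when this is true for $n$ uniform samples from a smooth closed curve, for graphs of polylogarithmic or larger degree and wavelengths down to the kernel bandwidth. There is a transition at index $k\asymp\sqrt n$, whatever the kernel and the bandwidth. Below it, the $k$-th eigenvector is uniformly close to a Laplace--Beltrami eigenfunction. Above it, the eigenvector decays exponentially away from one random point. We compute the rate of decay, which is asymptotic to $2\pi^2k^2/n$ when the wavelength is much larger than the bandwidth. The spectral embedding norm is unaffected by the transition: it remains asymptotically constant over all nodes, up to depth $o(n/\log n)$. The proofs rest on an exact reduction of the eigenvector equation of the kernel matrix to a Sturm--Liouville equation.
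\end{abstract}

\section{Introduction}

A data set often consists of a few small groups of interest and a large background that lies near a manifold. The background then occupies the leading eigenvectors of the graph Laplacian, and the groups appear much later in the spectrum. One way to find them is to select the eigenvectors that are concentrated on few nodes \cite{MBW,Wu}. Another, proposed by Cheng and Mishne \cite{CM}, is to threshold the \emph{spectral embedding norm} $S_m=\sum_{k\le m}\psi_k^2$ for a large $m$.

Both approaches depend on what deep eigenvectors look like when there is nothing to detect. The guarantee in \cite{CM} assumes that every background eigenvector in the sum is flat, on the ground that it approximates an eigenfunction of the manifold. Its authors point out that sampling noise could localize eigenvectors, and they set this possibility aside because $m$ is small compared with $n$. How large $m$ may be, and what happens beyond that depth, were left open.

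We answer both questions when the background is a uniformly sampled closed curve, the geometry of the model example in \cite{CM}. For wavelengths down to the bandwidth we prove the following.
\begin{enumerate}
\item If $k\ll\sqrt n$, the $k$-th eigenvector is uniformly close to a sinusoid.
\item If $k\gg\sqrt n$, it is exponentially localized at scale $n/k^2$, with matching upper and lower bounds on the rate of decay. In particular it is asymptotically orthogonal to every Laplace--Beltrami eigenfunction.
\item The embedding norm is asymptotically constant on both sides of the transition, even when almost all of its summands are localized.
\end{enumerate}
Thus $\sqrt n$ is the exact depth at which convergence of individual eigenvectors ends. Beyond it, concentration of an eigenvector is no longer evidence of a cluster, while the embedding norm still raises no false alarm.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:theory} states the results, the main one being Theorem~\ref{thm:loc}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:comments} discusses consequences and limitations.

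{\bf Notations.} Constants $C,c>0$ may change from line to line. They depend on the curve, the kernel and the number $\omega_*$ below, and in Theorem~\ref{thm:loc} also on $\delta$. We write $\hat f(q)=\int f(x)e^{-iqx}dx$ and $\T=\R/\Z$.

\subsection{Related works}

Convergence of graph Laplacian eigenvectors has been studied extensively, see \cite{vLBB,GGHS,CW,Wahl,Divol}. These results are upper bounds on the error, for a fixed index or under a condition on the eigen-gap. Closest to our first statement is the work of Stankewitz and Wahl \cite{SW}. On the circle, with bandwidth of order $1/k$, their bounds give $\ell^2$ consistency for the unnormalized heat kernel matrix when $k\ll\sqrt n/\log n$. None of these works describes the eigenvectors after consistency is lost. Localized eigenvectors of data graphs were reported empirically in \cite{CuM}.

The scale $\sqrt n$ is classical for the disordered harmonic chain, where Matsuda and Ishii \cite{MI} found a Lyapunov exponent quadratic in the frequency. Rigorous results for such tridiagonal models include \cite{PF,RV}. Localization for matrices built from random points has been studied in physics, for distance matrices in \cite{BBS} and, numerically, for one-dimensional random geometric graphs by Schaefer and Drossel \cite{SD}. For band matrices with independent entries, the bulk transition was proved in \cite{YY,Drogin}, and an edge transition for band random graphs is treated in \cite{Band}. Our matrix has a growing band whose entries are strongly dependent, since they are all functions of $n$ positions. We know of no earlier proof of a localization transition for it.

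Several of our tools are borrowed. The fixed point argument in Proposition~\ref{prop:ode} is a linear form of the center manifold construction for nonlocal equations of Faye and Scheel \cite{FS}. Proposition~\ref{prop:growth} uses Pr\"ufer variables \cite{PF} and perturbed test functions \cite{FGPS}. The passage from large deviations to localization by excluding double resonances follows the scheme of \cite{JZ,GK}, with a last step related to the avalanche principle \cite{GS}.

\section{The Graph Laplacian of a Sampled Curve}\label{sec:model}

\subsection{The background model}

Let $\iota$ be a smooth unit-speed embedding of $\T$ in a Euclidean space, and let $s_1,\dots,s_n$ be independent and uniform on $\T$. For a bandwidth $h=h_n$ put
\[
W_{ij}=K\big(|\iota(s_i)-\iota(s_j)|/h\big),\qquad D_{ii}=\sum_{j=1}^nW_{ij},\qquad \nu=\sum_{i=1}^nD_{ii}.
\]

\begin{assump}\label{as:K}
The kernel $K\ge0$ is smooth and even, $\int K=1$, and $K,K',\dots,K^{(4)}$ decay exponentially. A number $\omega_*>0$ is fixed such that $\hat K(\omega_*)>0$, $\hat K'<0$ on $(0,\omega_*]$, and $\hat K(q)<\hat K(\omega_*)$ for $q>\omega_*$.
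\end{assump}

Every small $\omega_*$ has these properties, and for the Gaussian kernel every $\omega_*$ does. We also fix a slightly larger $\omega^*$ that has them.

\begin{assump}\label{as:h}
$h\to0$ and $nh\ge\log^{12}n$.
\end{assump}

Both assumptions are in force throughout.

\subsection{Eigenvectors and embedding norm}

The random-walk Laplacian is $\Id-P$, where $P=D^{-1}W$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $P$, and let $\psi_k$ be any corresponding real eigenvectors with $\psi_k^TD\psi_l=\delta_{kl}$. Set
\[
S_m(i)=\sum_{k\le m}\psi_k(i)^2,\qquad \varphi_k=\sqrt\nu\,\psi_k .
\]
Then $\varphi_k^2$ has degree-weighted mean one. Assumption 1(c) of \cite{CM} reads $\varphi_k^2\le1+\varepsilon_2$ for $k\le m$.

Let $j_k=\lfloor k/2\rfloor$. The $k$-th eigenfunction of the curve is a sinusoid of frequency $2\pi j_k$. Put $q_k=2\pi j_kh$, and call $k\ge2$ \emph{resolved} if $q_k\le\omega_*$. When $\lambda_k\ne0$, the identity $\varphi_k=\lambda_k^{-1}P\varphi_k$ extends $\varphi_k$ to a smooth function on $\T$, its Nystr\"om extension. Define its \emph{envelope} and its \emph{decay rate} by
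\begin{equation}\label{eq:Gamma}
r_k(s)=\Big(\varphi_k(s)^2+\frac{\varphi_k'(s)^2}{(2\pi j_k)^2}\Big)^{1/2},\qquad
\Gamma_k=\frac1{2nh^2}\bigg(\frac{\hat K(q_k)\,(1-\hat K(2q_k))}{\hat K'(q_k)}\bigg)^2 .
\end{equation}
For resolved $k$ we have $\Gamma_k\asymp k^2/n$. If $k\to\infty$ and $kh\to0$, then $\Gamma_k\sim2\pi^2k^2/n$ for every kernel.

\subsection{A prototypical example}

For the standard Gaussian kernel,
\[
\Gamma_k=\frac{8\pi^2j_k^2}{n}\bigg(\frac{1-e^{-2q_k^2}}{2q_k^2}\bigg)^2 .
\]
Take $h=n^{-0.9}$ and $m=n^{0.8}$. The results below show that the first $m$ eigenvalues of $\Id-P$, suitably scaled, all have vanishing relative error. Nevertheless all but a vanishing fraction of the corresponding eigenvectors are localized, the last ones at scale $n^{-0.6}$. Their squares still add up to an asymptotically constant function.

\section{Theoretical Analysis of Deep Eigenvectors}\label{sec:theory}

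\subsection{Exact reduction to a differential equation}

We measure length in units of $h$. Let $x=s/h$, $N=1/h$ and $\rho=nh$, and lift the sample to the line:
\[
\mu=\rho^{-1}\sum_{i\le n}\sum_{l\in\Z}\delta_{s_i/h+lN},\qquad \xi=\mu-dx,\qquad
\|\xi\|=\sup\{|\xi(I)|: I\text{ an interval},\ |I|\le1\}.
\]
Let $\eta=C_0\sqrt{\log n/\rho}$ with $C_0$ large. By Bernstein's inequality, the event $\mathcal A=\{\|\xi\|\le\eta\}$ has probability at least $1-n^{-20}$.

To lift the kernel, take a smooth even $\chi\ge0$, supported in $[-\frac23,\frac23]$, with $\sum_l\chi(\cdot+l)=1$. Put
\[
W(x,y)=\chi(h(x-y))\,K\big(|\iota(hx)-\iota(hy)|/h\big)=:K(x-y)+V(x,y).
\]
For $|s-s'|\le\frac23$ we have $|\iota(s)-\iota(s')|=|s-s'|\,(1+(s-s')^2g(s,s'))$, with $g$ smooth and the last factor bounded below. Hence, for some $a_0>0$ smaller than the decay rate in Assumption~\ref{as:K},
\[
\|V\|:=\max_{|\alpha|\le3}\sup_{x,y}e^{a_0|x-y|}|\partial^\alpha V(x,y)|\le Ch^2 .
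\]
The extended eigenvectors are the $N$-periodic eigenfunctions of
\begin{equation}\label{eq:P}
Pu(x)=\frac1{d(x)}\int W(x,y)u(y)\,\mu(dy),\qquad d(x)=\int W(x,y)\,\mu(dy).
\end{equation}

The first proposition is deterministic. In it, $\xi$ may be any complex measure with $\sup_x|\xi|([x,x+1])<\infty$, and $V$ any complex symmetric kernel. Write $\epsilon=\|\xi\|+\|V\|$.

\begin{proposition}[Reduction]\label{prop:ode}
There are $\epsilon_0,\sigma>0$ with the following property. If $\epsilon<\epsilon_0$ and $\omega\in\mathbb C$ is within $\sigma/2$ of $[0,\omega^*]$, there are continuous functions $A,B=1+O(\epsilon)$ on $\R$ such that:

(a) The $C^1$ solutions of $Pu=\hat K(\omega)u$ with $u'=O(e^{\sigma|x|})$ are exactly the solutions of
\begin{equation}\label{eq:SL}
(u'/A)'+\omega^2Bu=0 .
\end{equation}

(b) $A(x)$ and $B(x)$ are holomorphic in $(\omega,\xi,V)$, real for real data, and covariant under translations.

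(c) Changing $\xi$ outside $[x-R,x+R]$, subject to $\epsilon<\epsilon_0$, changes $A(x)$ and $B(x)$ by $O(e^{-\sigma R})$.

(d) For $0<\omega\le\omega^*$ there are real functions $f_\pm=O(e^{-\sigma|x|})$ such that, when $V=0$,
\[
\tfrac12(A+B)=1+f_+*\xi+O(\epsilon^2),\qquad \tfrac12(A-B)=f_-*\xi+O(\epsilon^2).
\]
Moreover $\hat f_-(2\omega)=\hat K(\omega)(1-\hat K(2\omega))/(\omega\hat K'(\omega))$.
\end{proposition}

With $v=(u,\,u'/(\omega A))^T$, equation \eqref{eq:SL} becomes
\begin{equation}\label{eq:sys}
v'=\omega\begin{pmatrix}0&A\\-B&0\end{pmatrix}v .
\end{equation}
Its propagator from $x$ to $y$ is denoted by $T_\omega(y,x)$ and has determinant one. For a nonzero real solution write $v=|v|(\sin\theta,\cos\theta)^T$. Then, by Cauchy's estimate for the last two relations,
\begin{equation}\label{eq:theta}
\theta'=\omega A\cos^2\theta+\omega B\sin^2\theta,\qquad \partial_\omega(\omega A)=1+O(\epsilon),\qquad \partial_\omega(\omega B)=1+O(\epsilon).
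\end{equation}
In particular $\theta(N)$ increases with $\omega$ when $\theta(0)$ is fixed.

We now return to the sample. On $\mathcal A$ we have $\epsilon\le\epsilon_n:=\eta+Ch^2\to0$.

\begin{proposition}[Oscillation theorem]\label{prop:osc}
For large $n$, on $\mathcal A$, every resolved $k$ satisfies $\lambda_k=\hat K(\omega_k)$ with $\omega_k=q_k(1+O(\epsilon_n))$. The phase of $\varphi_k$ satisfies $\theta(N)-\theta(0)=2\pi j_k=q_kN$.
\end{proposition}

\subsection{Growth of solutions}

Fix a resolved $k$ and put $\gamma=\Gamma_k/N\asymp q_k^2/\rho$. In this subsection we assume $N\ge n^{1/4}$.

We first make the coefficients finitely dependent. Let $R=\log^2n$. Let $\xi_x$ be the restriction of $\xi$ to $[x-R/2,x+R/2]$ if this restriction has norm at most $\eta$, and zero otherwise. Let $\tilde A(x),\tilde B(x)$ be the values at $x$ of the coefficients belonging to $(\omega,\xi_x,V)$, and let $\tilde T_\omega$ be the corresponding propagator. By Proposition~\ref{prop:ode}(c),
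\begin{equation}\label{eq:trunc}
|A-\tilde A|+|B-\tilde B|\le Ce^{-\sigma R/2}\quad\text{on }\mathcal A .
\end{equation}

We study $\tilde T_\omega$ under the \emph{Poisson law}, in which $\rho\mu$ is a Poisson process of intensity $\rho$ on $\R$. Coefficients on sets at distance at least $R$ are then independent. The following fact transfers estimates back to the sample.
\begin{itemize}
\item[(P)] If an event is determined by the points in a fixed part of the curve of length at most $1/2$, its probability is at most $C$ times its Poisson probability.
\end{itemize}
Indeed, for a part of length $b$ the likelihood ratio is at most $\max_l\Prob(\mathrm{Poi}(n(1-b))=l)/\Prob(\mathrm{Poi}(n)=n)\le C$.

When $V=0$, the processes $\tilde A,\tilde B$ are stationary under the Poisson law. Denote their means by $\bar A,\bar B$, and for real $\omega$ set
\[
\bar\omega(\omega)=\omega\sqrt{\bar A\bar B},\qquad
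Q=\mathrm{diag}\big((\bar B/\bar A)^{1/4},(\bar A/\bar B)^{1/4}\big),\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Then $Q=\Id+O(\eta)$ and $d\bar\omega/d\omega=1+O(\eta)$. Let $\omega_k^\circ$ solve $\bar\omega(\omega_k^\circ)=q_k$. Let $\Omega_k=[(1-C\epsilon_n)q_k,(1+C\epsilon_n)q_k]$, with $C$ so large that $\Omega_k$ contains $\omega_k^\circ$ and, on $\mathcal A$, also $\omega_k$.

\begin{proposition}[Growth and rotation]\label{prop:growth}
Let $\omega_0\in\Omega_k$, and let $\omega\in\mathbb C$ satisfy $|\omega-\omega_0|\le4\gamma$. With $\bar\omega$ and $Q$ evaluated at $\omega_0$, put
\[
U(y,x)=e^{-\bar\omega yJ}Q\,\tilde T_\omega(y,x)\,Q^{-1}e^{\bar\omega xJ},\qquad \Delta=h^2+|\omega-\omega_0| .
\]
Let $[x_0,x_1]$ have length $L$, and let $w(x)=U(x,x_0)w_0$ for a fixed unit vector $w_0\in\R^2$. Under the Poisson law the following hold, with $o(1)$ uniform in all these choices.

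(i) $\E|w(x_1)-w_0|^2\le(1+o(1))e^{C(\gamma+\Delta)L}-1$.

(ii) If $\omega=\omega_0$, the continuous phase $\vartheta$ of $w$ satisfies $\E|\vartheta(x_1)-\vartheta(x_0)|\le2+C(\gamma+\Delta)L$.

(iii) If $\omega=\omega_0$ and $|p|\le1$, then $\E|w(x_1)|^p\le2\exp\{(p+\frac{p^2}2+o(1))\gamma L+C\Delta L\}$.

(iv) Let $\len(U)=\log(1+\|U-\Id\|)$. For $a>0$,
\[
\Prob\Big(\max_{x_0\le x\le x_1}\len U(x,x_0)>2a+o(1)\Big)\le2\sup_{x_0\le x\le x_1}\Prob\big(\len U(x_1,x)>a\big).
\]
\end{proposition}

\subsection{The transition at depth $\sqrt n$}

\begin{theorem}[Extended eigenvectors]\label{thm:ext}
If $k=k_n$ is resolved and $k=o(\sqrt n)$, then in probability
\[
\min_{\phi\in\R}\ \sup_{s\in\T}\big|\varphi_k(s)-\sqrt2\sin(2\pi j_ks+\phi)\big|\to0 .
\]
\end{theorem}

\begin{theorem}[Localized eigenvectors]\label{thm:loc}
For every $\delta\in(0,1)$ there are $C,c>0$ such that the following holds for large $n$. Let $k$ be resolved with $\Gamma_k\ge C$, and let $C\log\Gamma_k\le t\le\Gamma_k$. With probability at least $1-e^{-ct}-n^{-10}$ there is $s_*\in\T$ such that
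\begin{equation}\label{eq:main}
e^{-(1+\delta)\Gamma_k\dist(s,s_*)-t}\ \le\ r_k(s)\ \le\ e^{-(1-\delta)\Gamma_k\dist(s,s_*)+t}\qquad\text{for all }s\in\T .
\end{equation}
\end{theorem}

By a union bound, for a large $C'$ and with probability at least $1-n^{-8}$, the estimate \eqref{eq:main} holds with $t=C'\log n$ for all resolved $k\ge C'\sqrt{n\log n}$ at once. For a single index no logarithm is lost.

\begin{corollary}\label{cor}
If $k=k_n$ is resolved and $k/\sqrt n\to\infty$, then with probability tending to one
\[
\max_i\varphi_k(i)^2\ge\frac{c\,\Gamma_k}{\log\Gamma_k},\qquad
\frac1\nu\sum_iD_{ii}|\varphi_k(i)|\le C\sqrt{\frac{\log\Gamma_k}{\Gamma_k}} .
\]
\end{corollary}

The normalized eigenfunctions of the curve are bounded by $\sqrt2$. The second inequality therefore shows that $\varphi_k$ is asymptotically orthogonal to each of them.

\subsection{Flatness of the embedding norm}

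\begin{theorem}\label{thm:flat}
Let $m_0\to\infty$. In probability,
\[
\max_{m\ge m_0,\ m\text{ resolved}}\ \max_{i\le n}\Big|\frac{\nu S_m(i)}m-1\Big|\to0 .
\]
For this theorem, $nh\ge\log^{12}n$ may be weakened to $nh/\log n\to\infty$.
\end{theorem}

By Corollary~\ref{cor}, the constant $\varepsilon_2$ in Assumption 1(c) of \cite{CM} must diverge once $m\gg\sqrt n$. That assumption is used there only to bound $S_m$ on the background by $(1+\varepsilon_2)m/\nu$. Theorem~\ref{thm:flat} shows that this bound holds with $\varepsilon_2=o(1)$ all the same.

\section{Proofs}\label{sec:proofs}

Integration by parts on pieces of length between $1/2$ and $1$ gives, for every interval $I$ of length at least one,
\begin{equation}\label{eq:ibp}
\Big|\int_Ig\,d\xi\Big|\le C\|\xi\|\int_I(|g|+|g'|)\,dx .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ode}]
Put $\lambda=\hat K(\omega)$ and $P_0u=K*u$.

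\emph{Step 1: factorization.} Both $P$ and $P_0$ fix constants. Hence $(P-P_0)u=Mu'$, where $M$ has kernel
\[
M(x,z)=\big((P-P_0)1_{(z,\infty)}\big)(x)=-\big((P-P_0)1_{(-\infty,z]}\big)(x).
\]
By \eqref{eq:ibp}, $d=1+O(\epsilon)$ in $C^2$. Using the first formula for $z\ge x$ and the second for $z<x$, we get from \eqref{eq:ibp}
\begin{equation}\label{eq:M}
|\partial_x^jM(x,z)|\le C\epsilon e^{-a_0|x-z|},\qquad j=0,1,2 .
\end{equation}

Since $\hat K$ is even, the function
\[
H(q)=\frac{\hat K(q)-\hat K(\omega)}{\omega^2-q^2}
\]
is holomorphic in $(q,\omega)$ near the real axes. By Assumption~\ref{as:K} it is positive for $q\in\R$ and $\omega\in[0,\omega^*]$. Also $(1+q^2)H(q)=\lambda+O(|q|^{-2})$ at infinity in a strip. So, uniformly for $\omega$ near $[0,\omega^*]$, both $H$ and $1/((1+q^2)H)-1/\lambda$ are holomorphic and $O((1+|q|)^{-2})$ in a thinner strip. They are therefore Fourier transforms of bounded, exponentially decaying functions. Thus the multiplier $1/H$ is an operator $G=(\lambda^{-1}+g\,*)(1-\partial^2)$ with $|g(x)|\le Ce^{-c|x|}$.

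The symbol of $P_0-\lambda$ is $H(q)(\omega^2-q^2)$. For small $\sigma$ and $u$ as in (a), the equation $Pu=\lambda u$ is therefore equivalent to
\begin{equation}\label{eq:osc}
u''+\omega^2u=\cM u',\qquad \cM=-GM,\qquad |\cM(x,z)|\le C\epsilon e^{-8\sigma|x-z|}.
\end{equation}
Since $\cM u'$ is continuous, its solutions are $C^2$.

\emph{Step 2: the solutions form a plane.} Fix $x$. Let $\|f\|_\sigma=\sup_ye^{-\sigma|y-x|}|f(y)|$ and $\mathcal Cf(y)=\int_x^y\cos(\omega(y-z))f(z)\,dz$. By Duhamel's formula, \eqref{eq:osc} is equivalent to
\[
u'=u'(x)\cos\omega(\cdot-x)-\omega^2u(x)\frac{\sin\omega(\cdot-x)}\omega+\mathcal C\cM u' .
\]
As $|\mathrm{Im}\,\omega|\le\sigma/2$, the operator $\mathcal C\cM$ has norm $O(\epsilon)$ for both $\|\cdot\|_\sigma$ and $\|\cdot\|_{2\sigma}$. Hence each value of $(u(x),u'(x))$ belongs to exactly one solution. Let $\mathsf c_x$ and $\mathsf s_x$ be the solutions with values $(1,0)$ and $(0,1)$. Then
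\begin{equation}\label{eq:fund}
\mathsf s_x'=(1-\mathcal C\cM)^{-1}\cos\omega(\cdot-x),\qquad
\omega^{-2}\mathsf c_x'=-(1-\mathcal C\cM)^{-1}\frac{\sin\omega(\cdot-x)}\omega ,
\end{equation}
where the last expression is regular at $\omega=0$. Put $a(x)=(\cM\mathsf s_x')(x)$ and $b(x)=(\cM\omega^{-2}\mathsf c_x')(x)$. Both are $O(\epsilon)$. The solution space does not depend on $x$, so every solution satisfies, at every point,
\begin{equation}\label{eq:ab}
u''+\omega^2u=\cM u'=au'+\omega^2bu .
\end{equation}
The functions $a,b$ are continuous by \eqref{eq:fund}. The differential equation in \eqref{eq:ab} has a two-dimensional solution space, so it has no other solutions.

\emph{Step 3: a conserved flux.} For two solutions let $\Xi(y,z)=W(y,z)(u_1(y)u_2(z)-u_1(z)u_2(y))$, and define
\[
\mathcal W(u_1,u_2)=\iint_{y\le x<z}\Xi(y,z)\,\mu(dy)\mu(dz).
\]
This does not depend on $x$. Indeed, $\Xi$ is antisymmetric, so moving $x$ to $x'>x$ adds $\int_{(x,x']}\int_\R\Xi(y,z)\,\mu(dz)\mu(dy)$. The inner integral vanishes because $Pu_i=\lambda u_i$.

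Let $\kappa(x)=\mathcal W(\mathsf c_x,\mathsf s_x)/H(\omega)$. For $\epsilon=0$ we have $\kappa=1$, since
\[
\int_0^\infty zK(z)\frac{\sin\omega z}\omega\,dz=-\frac{\hat K'(\omega)}{2\omega}=H(\omega).
\]
On the domain of integration, $|y-z|=|y-x|+|z-x|$. So \eqref{eq:fund}, together with \eqref{eq:ibp} in each variable, gives $\kappa=1+O(\epsilon)$.

By bilinearity, $\kappa\,(u_1u_2'-u_1'u_2)=\mathcal W(u_1,u_2)/H(\omega)$ is constant. Abel's identity for \eqref{eq:ab} then gives $\kappa'=-a\kappa$. This proves (a), with
\[
A=1/\kappa,\qquad B=\kappa(1-b).
\]

\emph{Step 4: dependence on the data.} Part (b) follows from these formulas and the Neumann series in \eqref{eq:fund}. For (c), let $\cM^\sharp$ belong to the changed measure. The argument for \eqref{eq:M} gives $|\cM-\cM^\sharp|(y,z)\le Ce^{-8\sigma(R-|y-x|)_+}$. Taking the geometric mean with the bound in \eqref{eq:osc},
\[
|\cM-\cM^\sharp|(y,z)\le Ce^{-\sigma R}e^{\sigma|y-x|}e^{-4\sigma|y-z|}.
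\]
Thus $\|(\cM-\cM^\sharp)f\|_{2\sigma}\le Ce^{-\sigma R}\|f\|_\sigma$. By the resolvent identity, both functions in \eqref{eq:fund} change by $O(e^{-\sigma R})$ in $\|\cdot\|_{2\sigma}$. Inserting this in the definitions of $b(x)$ and $\kappa(x)$ proves (c).

\emph{Step 5: linearization.} Cauchy's estimate bounds the Taylor remainders in (d) by $C\epsilon^2$. The linear terms are absolutely convergent iterated integrals containing $\xi$ once. By Fubini's theorem and covariance they are convolutions $f_\pm*\xi$. Applying (c) and Cauchy's estimate to multiples of a point mass gives $|f_\pm(x)|\le Ce^{-\sigma|x|}$.

Let a dot denote the derivative at $\xi=0$ in the direction $e^{2i\omega x}dx$. Then $\dot a,\dot b,\dot\kappa$ are multiples of $e^{2i\omega x}$, and
\[
\dot a=-2i\omega\dot\kappa,\qquad \hat f_-(2\omega)e^{2i\omega x}=-\dot\kappa+\dot b/2 .
\]
For $u=e^{-i\omega x}$, equation \eqref{eq:ab} gives
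\[
\dot\cM u'=(-i\omega\dot a+\omega^2\dot b)u=2\omega^2\hat f_-(2\omega)e^{i\omega x}.
\]
On the other hand, \eqref{eq:P} gives $\dot Pu=\lambda(1-\hat K(2\omega))e^{i\omega x}$, and $\dot\cM u'=-G\dot Pu=-\dot Pu/H(\omega)$. Comparing the two expressions proves (d).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
For $0\le t\le1$ let $P_t$ belong to the data $(t\xi,tV)$. These are compact operators on $C(\R/N\Z)$, continuous in norm. The measure $\mu_t=dx+t\xi$ is positive. The nonzero eigenvalues of $P_t$, with algebraic multiplicities, are those of the self-adjoint operator that it defines on $L^2(d_t\mu_t)$. Hence the $k$-th largest eigenvalue $\lambda_k(t)$ is continuous as long as it is positive.

Suppose that $\lambda_k(t)=\hat K(\omega)$ with $0<\omega<\omega^*$. The phase of a real eigenfunction gains $2\pi j$ over a period, for some integer $j$. All eigenfunctions of this eigenvalue have the same $j$, because $j$ is continuous on the projectivized eigenspace, which is connected. By \eqref{eq:theta},
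\begin{equation}\label{eq:wind}
2\pi j=\omega N(1+O(\epsilon_n)).
\end{equation}
Moreover $j$ is locally constant in $t$. To see this, let $t_i\to t$ and take eigenfunctions with $|v_i(0)|=1$. A subsequence converges uniformly to a periodic solution of \eqref{eq:sys} at $t$, and the limit is an eigenfunction by Proposition~\ref{prop:ode}(a).

At $t=0$ we have $\omega=q_k$ and $j=j_k$. As long as $j=j_k$, relation \eqref{eq:wind} keeps $\omega$ in a fixed compact subset of $(0,\omega^*)$. So the set of $t$ with $0<\omega<\omega^*$ and $j=j_k$ is open and closed, and it contains $t=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Assumption~\ref{as:h} and $N\ge n^{1/4}$ give
\begin{equation}\label{eq:small}
R(\eta+\Delta)\to0,\qquad \rho\eta^3R^2\to0 .
\end{equation}
Define $\alpha,\beta$ by $\alpha+\beta=\tilde A/\bar A-1$ and $\alpha-\beta=\tilde B/\bar B-1$, with the coefficients taken at $\omega_0$ and $V=0$. These processes are real, stationary, centered and $O(\eta)$. By Cauchy's estimate in $(\omega,V)$,
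\[
w'=(Y+F)w,\qquad Y(x)=\bar\omega\Big(\alpha(x)J+\beta(x)\begin{pmatrix}0&1\\1&0\end{pmatrix}e^{2\bar\omega xJ}\Big),\qquad \|F(x)\|\le C\Delta .
\]
Both $Y(x)$ and $F(x)$ are determined by $\xi_x$. By \eqref{eq:small}, $U=\Id+o(1)$ on intervals of length at most $2R$.

The cutoff in the definition of $\xi_x$ acts with probability at most $n^{-20}$. By Proposition~\ref{prop:ode}(d), $\alpha(x)$ and $\beta(x)$ are therefore within $O(\eta^2)$ of $f_+*\xi(x)$ and $f_-*\xi(x)$ in $L^2(\Prob)$. Consequently
\begin{equation}\label{eq:cov}
\E\beta(x)\beta(y)=\rho^{-1}\int f_-(x-z)f_-(y-z)\,dz+O(\eta^3),
\end{equation}
and similarly for the other covariances.

\emph{An evolution equation.} Let $\cD_x$ denote differentiation along the vector field $w\mapsto Y(x)w$. Consider functions $\Phi$ and $\Psi>0$ of $w$ such that, along linear vector fields of norm one, the derivatives of $\Phi$ of orders one to three and the first derivative of $\Psi$ are $O(\Psi)$. Then $\Psi(w(y))\asymp\Psi(w(x))$ for $|x-y|\le2R$. For $x\ge x_0+2R$,
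\[
\frac d{dx}\Phi(w(x))=(\cD_x\Phi)(w(x-R))+\int_{x-R}^x(\cD_y\cD_x\Phi)(w(y))\,dy+O(\Delta)\Psi(w(x)).
\]
The first term has mean zero, because $Y(x)$ is centered and independent of $w(x-R)$. In the integral, replace $w(y)$ by $w(x-2R)$, which is independent of $(Y(y),Y(x))$. Average over this pair, and then replace $w(x-2R)$ by $w(x)$. Each replacement costs $O(\bar\omega^2\eta^2R^2(\eta+\Delta))\Psi$. By \eqref{eq:small} and $\gamma\asymp\bar\omega^2/\rho$,
\begin{equation}\label{eq:evol}
\frac d{dx}\E\Phi(w)=\E(\mathcal L_x\Phi)(w)+\big(o(\gamma)+O(\Delta)\big)\E\Psi(w),\qquad
\mathcal L_x=\int_{x-R}^x\E[\cD_y\cD_x]\,dy .
\end{equation}
By \eqref{eq:cov}, $|\mathcal L_x\Phi|\le C\gamma\Psi$.

Part (i) follows from Gronwall's inequality with $\Phi=\Psi=1+|w-w_0|^2$ on $\mathbb C^2$. For (ii), take $\Phi=(1+(\vartheta-\vartheta(x_0))^2)^{1/2}$ and $\Psi=1$ on the universal cover of $\R^2\setminus\{0\}$.

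\emph{Proof of (iii).} Write $w=e^\ell(\sin\vartheta,\cos\vartheta)^T$ and $\theta_x=\bar\omega x+\vartheta$. Then
\[
\cD_x=\bar\omega\beta(x)\sin2\theta_x\,\partial_\ell+\bar\omega\big(\alpha(x)+\beta(x)\cos2\theta_x\big)\partial_\vartheta .
\]
For $\Phi=\Psi=e^{p\ell}$ this gives
\[
\cD_y\cD_x\Phi=\bar\omega^2\beta(x)\Big[p^2\beta(y)\sin2\theta_x\sin2\theta_y+2p\cos2\theta_x\big(\alpha(y)+\beta(y)\cos2\theta_y\big)\Big]\Phi,
\]
where $\theta_y=\theta_x-\bar\omega(x-y)$. By stationarity, $\mathcal L_x\Phi=g(\theta_x)\Phi$ for a fixed trigonometric polynomial $g=O(\gamma)$. Its mean over the angle is
\begin{align*}
\bar g&=\Big(p+\frac{p^2}2\Big)\bar\omega^2\int_0^R\E[\beta(z)\beta(0)]\cos(2\bar\omega z)\,dz\\
&=\Big(p+\frac{p^2}2\Big)\frac{\bar\omega^2|\hat f_-(2\bar\omega)|^2}{2\rho}+o(\gamma)
=\Big(p+\frac{p^2}2+o(1)\Big)\gamma .
\end{align*}
Here we used \eqref{eq:cov}, Proposition~\ref{prop:ode}(d), \eqref{eq:Gamma}, and the fact that $\bar\omega$ and $\omega_0$ are both $(1+o(1))q_k$.

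Let $g_1$ be the periodic function of mean zero with $\bar\omega g_1'=\bar g-g$. Then $g_1$ and $g_1'$ are $O(\gamma/\bar\omega)=o(1)$. Along the solution,
\[
\frac d{dx}\big(g_1(\theta_x)\Phi\big)=\big(\bar g-g(\theta_x)+O(\gamma\eta+\Delta)\big)\Phi .
\]
Add the expectation of this to \eqref{eq:evol}. The logarithmic derivative of $\E[(1+g_1(\theta_x))\Phi]$ is then $\bar g+o(\gamma)+O(\Delta)$, which proves (iii).

\emph{Proof of (iv).} This is Ottaviani's argument. On $SL_2(\mathbb C)$ the function $\len$ is subadditive and invariant under inversion. Let $\varepsilon=o(1)$ bound $\len U$ on intervals of length at most $R$, and let $p_*$ be the supremum in (iv). Let $y$ be the first point of $x_0+R\Z$ in $[x_0,x_1]$ with $\len U(y,x_0)>2a+\varepsilon$, if there is one.

For each possible value of $y$, the matrix $U(x_1,\min(y+R,x_1))$ is independent of the event that this value occurs. With probability at least $1-p_*$ it has $\len\le a$, and then $\len U(x_1,x_0)>a$. So $y$ exists with probability at most $\min(1,p_*/(1-p_*))\le2p_*$. Points between the grid points cost another $\varepsilon$.
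\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
We work on $\mathcal A$. It suffices to show that, in probability,
\begin{equation}\label{eq:rot}
\sup_{0\le x\le N}\|T_{\omega_k}(x,0)-e^{q_kxJ}\|\to0 .
\end{equation}
Indeed, then $\varphi_k(hx)=|v(0)|(\sin(q_kx+\theta(0))+o(1))$ uniformly. Since $\varphi_k^2$ has mean one for the measure $d(x)\mu(dx)$, estimate \eqref{eq:ibp} gives $|v(0)|^2\to2$.

The matrix in \eqref{eq:sys} at $\omega_k$ is $q_kJ+O(\epsilon_n)$. If $N\le n^{1/4}$, then $N\epsilon_n\to0$, and \eqref{eq:rot} follows at once.

Let $N>n^{1/4}$, and apply Proposition~\ref{prop:growth} with $\omega=\omega_0=\omega_k^\circ$. Here $(\gamma+\Delta)N=\Gamma_k+h\to0$. Use (i), (iv) and (P) on each third of $[0,N]$. This gives $\tilde T_{\omega_0}(x,0)=e^{q_kxJ}+o(1)$ uniformly in $x$, in probability. By \eqref{eq:trunc} and Duhamel's formula, the same holds for $T_{\omega_0}$.

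Now let $\omega=\omega_0+\zeta/N$ with $-1\le\zeta\le1$. By \eqref{eq:theta}, the matrix $X=T_{\omega_0}(x,0)^{-1}T_\omega(x,0)$ solves $X'=(\zeta/N)(J+o(1))X$. Hence
\[
T_\omega(x,0)=e^{(q_k+\zeta/N)xJ}+o(1)
\]
uniformly in $x$ and $\zeta$. The phase of every real solution thus gains $q_kN+\zeta+o(1)$ over a period. By Proposition~\ref{prop:osc} and monotonicity in $\omega$, we get $N(\omega_k-\omega_0)\to0$. This proves \eqref{eq:rot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
We prove \eqref{eq:main} with $3\delta$ in place of $\delta$, for $\delta<1/4$. Write $\Gamma=\Gamma_k$. Since $\Gamma\ge1$, we have $N\ge c\sqrt n$ and $h^2\le h\gamma=o(\gamma)$. We may assume $t\le\log^{3/2}n$, since at that value $e^{-ct}$ is already below $n^{-20}$.

Let $C_1\ge100$ be a large constant. Choose $\tau\in[t/(2C_1),t/C_1]$ such that $\Gamma/\tau$ is an integer. Put $L=\tau/\gamma$ and $y_i=iL$. These points divide $\R/N\Z$ into $\Gamma/\tau\ge100$ arcs, and $L\ge c\rho>R$. A \emph{block} is an arc $[y_i,y_{i+1}]$ or $[y_i,y_{i+2}]$.

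\emph{Step 1: the position of $\omega_k$.} We claim that for $\Lambda\ge1$,
\begin{equation}\label{eq:window}
\Prob\big(\mathcal A,\ |\omega_k-\omega_k^\circ|>(\Lambda+1)\gamma\big)\le C/\Lambda .
\end{equation}
Let $\omega_+=\omega_k^\circ+\Lambda\gamma$. If $\omega_+\notin\Omega_k$, then $\omega_k<\omega_+$ on $\mathcal A$. Otherwise $\bar\omega(\omega_+)N\ge q_kN+\Lambda\Gamma/2$. The phase gains of two real solutions over the same interval differ by less than $\pi$. Apply Proposition~\ref{prop:growth}(ii), Markov's inequality and (P) on each third of $[0,N]$. With probability at least $1-C/\Lambda$, every real solution of the truncated system at $\omega_+$ then gains more than $q_kN$.

On $\mathcal A$, by \eqref{eq:theta} and \eqref{eq:trunc}, the coefficients $\omega A,\omega B$ at any $\omega\ge\omega_++\gamma$ exceed the truncated ones at $\omega_+$. So the true solutions at such $\omega$ also gain more than $q_kN$, and Proposition~\ref{prop:osc} gives $\omega_k<\omega_++\gamma$. The lower bound is symmetric.

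We cover the part of $\Omega_k$ that \eqref{eq:window} leaves by $C\Lambda$ \emph{windows} $\Omega_k\cap[\omega_0-\gamma,\omega_0+\gamma]$ with $\omega_0\in\Omega_k$.

\emph{Step 2: estimates for one block.} Call a block $I=[x_0,x_1]$ \emph{bad} at a real $\omega$ if
\[
\big|\log\|\tilde T_\omega(x_1,x_0)\|_{\mathrm{HS}}-\gamma|I|\big|\ge\delta\tau .
\]
Apply Proposition~\ref{prop:growth}(iii) to the two basis vectors, with $p$ a small positive or negative multiple of $\delta$. Under the Poisson law, Markov's inequality gives
\begin{equation}\label{eq:ldt}
\Prob(I\text{ is bad at }\omega)\le Ce^{-c_1\tau}\qquad\text{for each }\omega\in\Omega_k,
\end{equation}
with $c_1=c_1(\delta)\in(0,1)$. We choose $c_1$ so that this also holds with $\delta/2$ in the definition of bad.

Fix a window with center $\omega_0$, and let $X(\omega)=\max_{x\in I}\|\tilde T_\omega(x,x_0)\|$. For complex $\omega$ with $|\omega-\omega_0|\le4\gamma$, parts (i) and (iv) give $\Prob(X(\omega)>z)\le e^{C\tau}/z$. Hence $\E X(\omega)^{1/2}\le e^{C\tau}$. The function $X^{1/2}$ is subharmonic, so its maximum on the disc of radius $3\gamma$ is at most $C$ times its mean on the disc of radius $4\gamma$. Also $\|T^{-1}\|=\|T\|$ on $SL_2(\mathbb C)$. Thus, with probability at least $1-e^{-\tau}$,
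\begin{equation}\label{eq:crude}
\|\tilde T_\omega(y,x)\|\le e^{C\tau}\qquad\text{for all }x,y\in I\text{ and }|\omega-\omega_0|\le3\gamma .
\end{equation}

Let $\mathcal G_I$ be the event that \eqref{eq:crude} holds and that $I$ is not bad at $\omega_0$ even with $\delta/2$ in place of $\delta$. Its complement has probability at most $Ce^{-c_1\tau}$. On $\mathcal G_I$, the holomorphic functions
\[
Z_I^\pm(\omega)=\mathrm{tr}\big(\tilde T_\omega(x_1,x_0)^T\tilde T_\omega(x_1,x_0)\big)-e^{2\gamma|I|\pm2\delta\tau}
\]
are bounded by $e^{C\tau}$ on the disc of radius $3\gamma$, and have modulus at least one at $\omega_0$. By Jensen's formula they have at most $C\tau$ zeros in the window.

\emph{Step 3: no double resonances.} Let $I,I'$ be disjoint blocks. They are at distance at least $L>R$, so they are independent under the Poisson law. Suppose that $\mathcal G_I\cap\mathcal G_{I'}$ holds and that some frequency in the window is bad for both. The set of such frequencies is closed and does not contain $\omega_0$. At a point of this set nearest to $\omega_0$, one of the two defining inequalities is an equality. Hence $I'$ is bad at a zero of $Z_I^\pm$, or $I$ is bad at a zero of $Z_{I'}^\pm$. Conditioning on one block and applying \eqref{eq:ldt} to the other, this has probability at most $C\tau e^{-c_1\tau}$.

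Each of these events involves at most two blocks, so (P) applies. Sum over the windows and pairs of blocks, and add \eqref{eq:window}, with $\Lambda=e^{c_1\tau/2}$. Apart from $\Prob(\mathcal A^c)$, the total probability of failure is at most
\[
C/\Lambda+C\Lambda\Gamma^2\tau e^{-c_1\tau}\le e^{-ct},
\]
because $t\ge C\log\Gamma$. Outside this event, any two blocks that are bad at $\omega_k$ intersect, and \eqref{eq:crude} holds at $\omega_k$ on every block. Since $e^{C\tau}Le^{-\sigma R/2}\to0$, Duhamel's formula and \eqref{eq:trunc} also give $T_{\omega_k}=\tilde T_{\omega_k}+o(1)$ within every block.

\emph{Step 4: the profile.} Let $v$ be the periodic solution of \eqref{eq:sys} belonging to $u(x)=\varphi_k(hx)$, and put $\ell_i=\log|v(y_i)|$. Call $i$ \emph{regular} if none of the three blocks contained in $[y_{i-1},y_{i+1}]$ is bad at $\omega_k$.

For $T_\pm\in SL_2(\R)$ and a unit vector $e$, we have
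\[
\|T_+T_-^{-1}\|=\|T_+JT_-^T\|\le|T_+e|\,\|T_-\|+|T_-e|\,\|T_+\|,
\]
because $J=\pm(ee_\perp^T-e_\perp e^T)$. Take $T_\pm=T_{\omega_k}(y_{i\pm1},y_i)$ and $e=v(y_i)/|v(y_i)|$. If $i$ is regular, the left side is at least $ce^{(2-\delta)\tau}$, while $\|T_\pm\|\le2e^{(1+\delta)\tau}$. So at a regular index
\begin{equation}\label{eq:step}
\max(\ell_{i-1},\ell_{i+1})\ge\ell_i+(1-3\delta)\tau,\qquad |\ell_{i\pm1}-\ell_i|\le(1+3\delta)\tau .
\end{equation}

Relabel so that $\ell_0$ is the largest of the $\ell_i$, and let $|i|$ be the cyclic distance to $0$. By \eqref{eq:step}, the index $0$ is not regular. Since bad blocks intersect, every $i$ with $|i|>2$ is regular. Start from such an $i$, and move to the higher neighbor as long as the current index is regular. The walk takes at least $|i|-2$ steps and never rises above $\ell_0$. Hence
\[
\ell_i\le\ell_0-(1-3\delta)\tau(|i|-2).
\]
The second part of \eqref{eq:step} and \eqref{eq:crude} give $\ell_i\ge\ell_0-(1+3\delta)\tau|i|-C\tau$. Using \eqref{eq:crude} between the points $y_i$, we obtain
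\begin{equation}\label{eq:profile}
\big|\log|v(x)|-\ell_0+\gamma\dist(x,y_0)\big|\le3\delta\gamma\dist(x,y_0)+C\tau .
\end{equation}

It remains to bound $\ell_0$. As $u^2$ has weighted mean one, $\max|v|\ge1$, and so $\ell_0\ge-C\tau$. Multiplying \eqref{eq:SL} by $u$ and integrating over a period gives $\int u'^2\asymp\omega_k^2\int u^2$. With \eqref{eq:ibp} this yields
\[
Le^{2\ell_0-C\tau}\le\int_0^N|v|^2dx\le C\int_0^Nu^2\,d\mu\le CN .
\]
Since $N/L\le\Gamma\le e^\tau$, we get $\ell_0\le C\tau$. Finally, $r_k(hx)\asymp|v(x)|$ and $\gamma\dist(x,y_0)=\Gamma\dist(hx,hy_0)$. So \eqref{eq:profile} gives the theorem with $s_*=hy_0$, once $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\delta=1/2$ and $t=C\log\Gamma_k$. Then $|\varphi_k|\le1/\Gamma_k$ outside an arc of length $C\log\Gamma_k/\Gamma_k$. This length exceeds $h$, so on $\mathcal A$ the arc carries a fraction $O(\log\Gamma_k/\Gamma_k)$ of the volume $\nu$. Both claims now follow from the normalization of $\varphi_k$, the second by the Cauchy--Schwarz inequality.
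\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The argument is deterministic on $\mathcal A$. Like Propositions~\ref{prop:ode} and~\ref{prop:osc}, it uses only $\epsilon_n\to0$.

Let $\pi_n=d(x)\mu(dx)$ on $\R/N\Z$. Its mass is $(1+o(1))N$. Let $u_k$ be the eigenvectors normalized in $L^2(\pi_n)$, and let $\cE(u)=\langle u,(1-P)u\rangle_{\pi_n}$. For a sample point $x$ and $\zeta>0$ put
\begin{equation}\label{eq:var}
F(\zeta)=\sum_k\frac{\lambda_k^2u_k(x)^2}{1-\lambda_k+\zeta}=\max_u\big\{2Pu(x)-\cE(u)-\zeta\|u\|_{\pi_n}^2\big\}.
\end{equation}
A subscript $0$ denotes the same objects for $\xi=0$ and $V=0$, and $\|\cdot\|$ is the norm of $L^2(dx)$ over a period.

\emph{Step 1: comparison of $F$ and $F_0$.} For smooth periodic $u$,
\begin{equation}\label{eq:forms}
\begin{gathered}
|\cE(u)-\cE_0(u)|\le C\epsilon_n\|u'\|^2,\qquad
\big|\|u\|_{\pi_n}^2-\|u\|^2\big|\le C\epsilon_n(\|u\|^2+\|u'\|^2),\\
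|(P-P_0)u(x)|+\|((P-P_0)u)'\|\le C\epsilon_n\|u'\| .
\end{gathered}
\end{equation}
For the first bound, write $u(z)-u(y)=\int_y^zu'$. This expresses $\cE$ as a quadratic form in $u'$, whose kernel at $(a,b)$ is the integral of $W\,d\mu\,d\mu$ over $\{y\le\min(a,b),\ z>\max(a,b)\}$. By \eqref{eq:ibp}, this kernel differs from that of $\cE_0$ by $O(\epsilon_ne^{-c|a-b|})$. The other two bounds follow from \eqref{eq:ibp} and \eqref{eq:M}.

A maximizer $U$ in \eqref{eq:var} satisfies
\[
(1+\zeta)U=PU+p_x,\qquad p_x(y)=\frac{\sum_lW(x,y+lN)}{d(x)d(y)},
\]
and we use this identity to extend it smoothly. We have $\cE(U)+\zeta\|U\|_{\pi_n}^2=F$ and $\|p_x'\|\le C$. Since $q^2\hat K(q)^2\le C(1-\hat K(q))$, also $\|(P_0U)'\|^2\le C\cE_0(U)$. Differentiating the identity and using \eqref{eq:forms} gives $\|U'\|^2\le C(1+F)$. In the same way $\|U_0'\|^2\le C(1+F_0)$. Insert each maximizer in the other variational problem. For $\zeta$ in a bounded set, this yields
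\begin{equation}\label{eq:FF}
|F-F_0|\le C\epsilon_n(1+F_0),\qquad F_0(\zeta)=\frac1N\sum_{q\in2\pi h\Z}\frac{\hat K(q)^2}{1-\hat K(q)+\zeta}.
\end{equation}

\emph{Step 2: the sharp cutoff.} Take any sequence of samples in $\mathcal A$, sample points $x$, and resolved indices $m\to\infty$. Write $q=q_m$, and pass to a subsequence on which $q\to q_\infty\in[0,\omega_*]$. Let
\[
e(y)=\lim\frac{1-\hat K(qy)}{q^2},\qquad \Sigma_n=\frac1q\sum_k\lambda_k^2u_k(x)^2\,\delta_{(1-\lambda_k)/q^2}.
\]
For each $z>0$, estimate \eqref{eq:FF} gives
\[
\int\frac{\Sigma_n(da)}{a+z}=qF(q^2z)\to\frac1{2\pi}\int_\R\frac{\hat K(q_\infty y)^2}{e(y)+z}\,dy .
\]
Indeed, $qF_0(q^2z)$ is a Riemann sum of mesh $1/j_m$ whose terms are dominated by $\min(1/z,C/y^2)$. By the continuity theorem for Stieltjes transforms, $\Sigma_n$ converges vaguely on $[0,\infty)$ to the image of $\hat K(q_\infty y)^2dy/2\pi$ under $e$.

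By Assumption~\ref{as:K}, $\{e\le e(1)\}=[-1,1]$, and the limit has no atom at $e(1)$. By Proposition~\ref{prop:osc}, $(1-\lambda_m)/q^2\to e(1)$. On a neighborhood of $[0,e(1)]$, the weight $\lambda^2=(1-q^2a)^2$ converges uniformly and is bounded below. Dividing by it, we find
\[
\frac1q\sum_{k\le m}u_k(x)^2\to\frac1\pi .
\]
Hence $\sum_{k\le m}\varphi_k(hx)^2\sim Nq/\pi=2j_m\sim m$. As the sequence was arbitrary, the convergence is uniform.
\end{proof}

\section{Further Comments}\label{sec:comments}

{\it Eigenvector selection}. The rules in \cite{MBW,Wu} flag eigenvectors with small $\ell^1$ norm or large kurtosis. By Corollary~\ref{cor} and H\"older's inequality, both scores become extreme beyond depth $\sqrt n$, on data that contain no cluster. On a curve, such scores have to be calibrated against the localization length $1/\Gamma_k$. By Theorem~\ref{thm:flat}, the embedding norm needs no such correction.

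{\it Why the bandwidth drops out}. Heuristically, for $kh\to0$ the graph behaves like the operator $p^{-2}(p^2u')'$, where the empirical density $p$ is $1$ plus white noise of size $n^{-1/2}$. A wave is reflected by the component of the noise at twice its own frequency. A kernel narrower than the wavelength does not damp this component, so raising the degree does not help. The factor $1-\hat K(2q_k)$ in \eqref{eq:Gamma} is the exact form of this reflection.

{\it Depths used in practice}. The constant $2\pi^2$ is large. For the sizes $n=5000$ and $k=40$ of the circle example in \cite{CM}, the rate $2\pi^2k^2/n$ is already about $6$. This is only an indication, because the experiments there use ambient noise and a self-tuned bandwidth.

{\it What is not covered}. Our theorems concern uniform samples on a curve and a smooth kernel with a single bandwidth. They do not address self-tuned or nearest-neighbor graphs, ambient noise, indices with $kh\to\infty$, or the limit law when $k/\sqrt n$ tends to a constant. The reduction uses the fact that the equation $\hat K(q)=\lambda$ has exactly two real roots, so it does not extend to manifolds of higher dimension.

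\begin{thebibliography}{99}
\bibitem{CM} X. Cheng and G. Mishne, Spectral embedding norm: looking deep into the spectrum of the graph Laplacian, arXiv:1810.10695.
\bibitem{MBW} B. Miller, N. Bliss and P. Wolfe, Subgraph detection using eigenvector L1 norms, NIPS 2010.
\bibitem{Wu} L. Wu, X. Wu, A. Lu and Z.-H. Zhou, A spectral approach to detecting subtle anomalies in graphs, J. Intell. Inf. Syst. 41 (2013).
\bibitem{vLBB} U. von Luxburg, M. Belkin and O. Bousquet, Consistency of spectral clustering, Ann. Statist. 36 (2008).
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v cev, Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator, Found. Comput. Math. 20 (2020).
\bibitem{CW} X. Cheng and N. Wu, Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation, Appl. Comput. Harmon. Anal. 61 (2022).
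\bibitem{Wahl} M. Wahl, A kernel-based analysis of Laplacian Eigenmaps, arXiv:2402.16481.
\bibitem{Divol} V. Divol, Spectral stability of empirical metric-measure Laplacians, arXiv:2608.23150.
\bibitem{SW} B. Stankewitz and M. Wahl, Higher-order spectral perturbation expansions II: kernel matrices and manifold learning, arXiv:2606.16373.
\bibitem{CuM} M. Cucuringu and M. W. Mahoney, Localization on low-order eigenvectors of data matrices, arXiv:1109.1355.
\bibitem{MI} H. Matsuda and K. Ishii, Localization of normal modes and energy transport in the disordered harmonic chain, Prog. Theor. Phys. Suppl. 45 (1970).
\bibitem{PF} L. Pastur and A. Figotin, \emph{Spectra of Random and Almost-Periodic Operators}, Springer, 1992.
\bibitem{RV} B. Rifkind and B. Vir\'ag, Eigenvectors of the 1-dimensional critical random Schr\"odinger operator, Geom. Funct. Anal. 28 (2018).
\bibitem{BBS} E. Bogomolny, O. Bohigas and C. Schmit, Spectral properties of distance matrices, arXiv:nlin/0301044.
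\bibitem{SD} L. Schaefer and B. Drossel, Localized and delocalized modes on random geometric graphs in 1D, arXiv:2508.18936.
\bibitem{YY} H.-T. Yau and J. Yin, Delocalization of one-dimensional random band matrices, arXiv:2501.01718.
\bibitem{Drogin} R. Drogin, Localization of one-dimensional random band matrices, arXiv:2508.05802.
\bibitem{Band} An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs, arXiv:2612.22704.
\bibitem{FS} G. Faye and A. Scheel, Center manifolds without a phase space, Trans. Amer. Math. Soc. 370 (2018).
\bibitem{FGPS} J.-P. Fouque, J. Garnier, G. Papanicolaou and K. S\o lna, \emph{Wave Propagation and Time Reversal in Randomly Layered Media}, Springer, 2007.
\bibitem{JZ} S. Jitomirskaya and X. Zhu, Large deviations of the Lyapunov exponent and localization for the 1D Anderson model, Comm. Math. Phys. 370 (2019).
\bibitem{GK} A. Gorodetski and V. Kleptsyn, Parametric Furstenberg theorem on random products of $SL(2,\R)$ matrices, Adv. Math. 378 (2021).
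\bibitem{GS} M. Goldstein and W. Schlag, H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions, Ann. of Math. 154 (2001).
\end{thebibliography}

\end{document}
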